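\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of the characterization of the Borda rule in social ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A social ranking solution compares individuals on the basis of a ranking of the coalitions to which they belong. For finite rankings in which coalitions may be repeated, Suzuki, Moretti, and Ruell\'e showed that their Borda rule is the only solution satisfying equi-size consistency, discrete continuity, neutrality, independence of perfunctory participation, and closeness to unanimity. We give a short, self-contained proof of this theorem under the same hypotheses. One identity yields monotonicity, and one induction, which moves a single coalition down by one class, then yields the rule. The cancellation results that make up most of the original proof are not needed. By a separate short argument, we also show that neutrality follows from the other four axioms, contrary to the claim that the five are independent.
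\end{abstract}

\section{Introduction}

Researchers publish in groups and athletes compete in teams, so individuals must often be assessed from the results of their coalitions. When these results are known only through a ranking, the task is the \textit{social ranking problem} of \citet{Moretti2015} and \citet{MorettiOzturk2017}. Its social ranking solutions (SRSs) include the \textit{ceteris paribus} majority \citep{Haret2018}, the ordinal Banzhaf index \citep{Khani2019}, and the lexicographic excellence solution \citep{Bernardi2019}. Consistency axioms for SRSs have been studied by \citet{SuzukiHorita2024}, \citet{SAM2026}, and \citet{Suzuki2026}.

In voting theory, consistency underlies the classical axiomatizations of the Borda rule \citep{Young1974,Hansson1976,Nitzan1981}. Borda winners are also the alternatives that need the fewest adjacent swaps to become unanimous favorites \citep{Farkas1979}. \citet{SMR2026}, hereafter SMR, carry both ideas over to social ranking, in a model where a coalition may occur more than once. Their Borda rule $R^{B1}$ awards $k-1$ points to every member of a coalition in the $k$-th class from the bottom. Their main theorem (SMR, Theorem~2) characterizes $R^{B1}$ by equi-size consistency, discrete continuity, neutrality, independence of perfunctory participation, and closeness to unanimity.

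The difficult point is to show that equal scores force a tie. SMR's proof, the only one we know of, first establishes that two opposing coalitions in the same class cancel (their Lemma~1). It then shows, in three cases, that two opposing coalitions can be lowered together without effect (their Proposition~4). Next it derives monotonicity from the first result (their Proposition~5), and finally it reduces an arbitrary ranking to a symmetric one.

Our proof (Theorem~\ref{thm:main}) dispenses with both cancellation results by an induction on the sum of the scores of two individuals $x$ and $y$. Suppose that their scores are equal. If we lower a coalition containing $x$ but not $y$, then $y$ wins by the induction hypothesis. If we instead lower one containing $y$ but not $x$, then $x$ wins. Discrete continuity says that one such move cannot reverse a strict comparison, so the ranking we started from is a tie. Unequal scores are handled by monotonicity, which we prove directly. We then show that neutrality can be deleted from the list of axioms (Theorem~\ref{thm:four}).

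Several ingredients are borrowed. Getting ties from symmetry and strict comparisons from monotonicity is the pattern of \citet{May1952}. Adding an auxiliary profile and regrouping the sum is the technique of \citet{Young1974} and \citet{Hansson1976}. From SMR we take the padding of classes with the grand coalition, the identity behind monotonicity, and the idea of trapping a ranking between two opposite strict comparisons, which they apply to two special families of rankings. What we add is the induction that makes this last idea apply to an arbitrary ranking, and a choice of auxiliary coalition that frees monotonicity from cancellation.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:prelim} relates the Borda score to the inversion number. Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:discussion} compares our argument with the original one, and Section~\ref{sec:conclusion} concludes. No earlier result is assumed in the proofs.

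\section{Model}
\label{sec:model}

\subsection{Basic model}

The model and all the axioms are those of SMR. Let $X$ be the set of individuals, and call its subsets \textit{coalitions}. Write $[l]=\{1,\dots,l\}$.

An \textit{array} of length $l\geq 1$ is a tuple $(m_l,\dots,m_1)$ of finite multisets of coalitions. We call $m_k$ \textit{class $k$} and write $m_k(S)$ for the multiplicity of $S$ in it. Class $1$ is the worst. Arrays of the same length are added class by class. When the length is understood, $(S)_k$ is the array with one copy of $S$ in class $k$ and nothing else.

A \textit{coalitional ranking}, or simply a \textit{ranking}, is an array with no empty class. Let $\mathcal{R}_l$ be the set of rankings of length $l$. A ranking is \textit{linear} if each class has exactly one element, counted with multiplicity. Let $\mathcal{L}^{x,y}_l$ be the set of linear rankings of length $l$ in which $x$ and $y$ appear in equally many classes. One such ranking, for every $x$ and $y$, is
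\[
E:=\sum_{k\in[l]}(X)_k .
\]

\begin{definition}
A \textit{social ranking solution} (SRS) $R$ assigns to each ranking $\succsim$, of any length, a reflexive and complete binary relation $R_{\succsim}$ on $X$.
\end{definition}

Transitivity is not assumed. We write $P_{\succsim}$ for the strict part of $R_{\succsim}$, $I_{\succsim}$ for its indifference part, and $R_{\succsim}|_{\{x,y\}}$ for its restriction to $\{x,y\}$.

\subsection{Axioms}

Each condition below is imposed for all $l\geq1$, all $\mathord{\succsim},\mathord{\succsim}'\in\mathcal{R}_l$, and all $x,y\in X$. Given a permutation $\sigma$ of $X$ and $\mathord{\succsim}=(m_l,\dots,m_1)$, let $\succsim^{\sigma}$ be the ranking in which $S$ has multiplicity $m_k(\sigma(S))$ in class $k$.

\begin{definition}
\textit{Neutrality} (NT): for every permutation $\sigma$ of $X$, $xR_{\succsim^{\sigma}}y$ implies $\sigma(x)R_{\succsim}\sigma(y)$.
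\end{definition}

\begin{definition}
\textit{Equi-size consistency} (ECON): $xR_{\succsim}y$ and $xR_{\succsim'}y$ together imply $xR_{\succsim+\succsim'}y$, while $xP_{\succsim}y$ and $xR_{\succsim'}y$ together imply $xP_{\succsim+\succsim'}y$.
\end{definition}

\begin{definition}
\textit{Independence of perfunctory participation} (IPP): if $S$ contains $x$ but not $y$, then $R_{\succsim+(S)_1}|_{\{x,y\}}=R_{\succsim}|_{\{x,y\}}$.
\end{definition}

\begin{definition}
\textit{Discrete continuity} (DCONT): there are no coalition $S$ and index $k\in[l-1]$ for which both $xP_{\succsim+(S)_k}y$ and $yP_{\succsim+(S)_{k+1}}x$.
\end{definition}

Since $x$ and $y$ can be interchanged, DCONT excludes a strict reversal in either direction.

\section{Preliminary results on the Borda rule and the inversion number}
\label{sec:prelim}

\begin{definition}
The \textit{Borda score} of $x$ at $\mathord{\succsim}=(m_l,\dots,m_1)$ is
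\[
s_{\succsim}(x):=\sum_{k\in[l]}(k-1)\sum_{S\ni x}m_k(S).
\]
The \textit{Borda rule} $R^{B1}$ is given by $xR^{B1}_{\succsim}y\Leftrightarrow s_{\succsim}(x)\geq s_{\succsim}(y)$.
\end{definition}

For a linear ranking $\mathord{\succsim}=\sum_{k\in[l]}(S_k)_k$, the \textit{inversion number} $i_{\succsim}(x)$ is the number of pairs $(k,j)$ with $k<j$, $x\in S_k$, and $x\notin S_j$. It measures how far the coalitions containing $x$ are from occupying the top positions. The following fact is part of SMR's Theorem~1.

\begin{proposition}
\label{prop:inversion}
If $\mathord{\succsim}\in\mathcal{L}^{x,y}_l$, then $i_{\succsim}(y)-i_{\succsim}(x)=s_{\succsim}(x)-s_{\succsim}(y)$.
\end{proposition}

\begin{proof}
Let $x$ appear in $n$ classes. There are $n(l-1)$ pairs $(k,j)$ with $x\in S_k$ and $j\neq k$. Of these, $s_{\succsim}(x)$ have $j<k$, and $i_{\succsim}(x)+\binom n2$ have $j>k$. Thus $s_{\succsim}(x)+i_{\succsim}(x)$ depends only on $n$ and $l$, and it takes the same value for $y$.
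\end{proof}

\section{Main results}
\label{sec:main}

\subsection{Characterization}

\begin{definition}
\textit{Closeness to unanimity} (CU): for all $l\geq 1$, $x,y\in X$, and $\mathord{\succsim}\in\mathcal{L}^{x,y}_l$, we have $xR_{\succsim}y\Leftrightarrow i_{\succsim}(x)\leq i_{\succsim}(y)$.
\end{definition}

By Proposition~\ref{prop:inversion}, CU says exactly that on $\mathcal{L}^{x,y}_l$ the individuals $x$ and $y$ are compared by their Borda scores. We use it in this form.

\begin{theorem}[SMR, Theorem 2]
\label{thm:main}
The Borda rule $R^{B1}$ satisfies ECON, DCONT, NT, IPP, and CU, and no other SRS does.
\end{theorem}

Two immediate consequences of the axioms will be used repeatedly. Given distinct $x,y\in X$, let $\tau$ be the transposition of $x$ and $y$, and call a ranking \textit{symmetric} if $\mathord{\succsim}^{\tau}=\mathord{\succsim}$. For instance, $E$ is symmetric. At a symmetric ranking, NT makes $xR_{\succsim}y$ and $yR_{\succsim}x$ equivalent, so completeness gives
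\begin{equation}
\label{eq:sym}
\mathord{\succsim}\text{ is symmetric}\quad\Longrightarrow\quad xI_{\succsim}y .
\end{equation}
Next, ECON gives
\begin{equation}
\label{eq:tie}
xI_{\succsim'}y\quad\Longrightarrow\quad R_{\succsim+\succsim'}|_{\{x,y\}}=R_{\succsim}|_{\{x,y\}},
\end{equation}
because each of the three possibilities $xP_{\succsim}y$, $xI_{\succsim}y$, and $yP_{\succsim}x$ passes to the sum.

\begin{definition}
\textit{Monotonicity} (MON): for all $\mathord{\succsim}\in\mathcal{R}_l$, $k\in[l-1]$, $x,y\in X$, and $S$ containing $x$ but not $y$, $xR_{\succsim+(S)_k}y$ implies $xP_{\succsim+(S)_{k+1}}y$.
\end{definition}

\begin{lemma}
\label{lem:mon}
ECON, NT, and CU imply MON.
\end{lemma}

\begin{proof}
Take $\succsim$, $k$, $x$, $y$, and $S$ as in MON, and assume $xR_{\succsim+(S)_k}y$. Let
\[
Q:=E+(\tau(S))_k+\sum_{j\neq k,k+1}(X)_j .
\]
The ranking $Q+(S)_k$ is symmetric. The ranking $Q+(S)_{k+1}$ is the sum of $E$ and a member of $\mathcal{L}^{x,y}_l$ at which $x$ scores one point more than $y$. Hence $xP_{Q+(S)_{k+1}}y$ by CU, \eqref{eq:sym}, and \eqref{eq:tie}. Now
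\[
\bigl(\mathord{\succsim}+(S)_k\bigr)+\bigl(Q+(S)_{k+1}\bigr)
=\bigl(\mathord{\succsim}+(S)_{k+1}\bigr)+\bigl(Q+(S)_k\bigr).
\]
By ECON, $x$ is strictly above $y$ at the left-hand side. By \eqref{eq:sym} and \eqref{eq:tie}, the symmetric summand $Q+(S)_k$ can be dropped from the right-hand side. This leaves $xP_{\succsim+(S)_{k+1}}y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rule $R^{B1}$ satisfies ECON because scores are additive, NT because $s_{\succsim^{\sigma}}(x)=s_{\succsim}(\sigma(x))$, and IPP because class $1$ carries no points. It satisfies DCONT because moving one coalition by one class changes the integer $s_{\succsim}(x)-s_{\succsim}(y)$ by at most one. It satisfies CU by Proposition~\ref{prop:inversion}.

Conversely, let $R$ satisfy the five axioms, and hence MON by Lemma~\ref{lem:mon}. Fix $l$ and distinct $x,y\in X$. We show that $R$ and $R^{B1}$ compare $x$ and $y$ in the same way at every $\mathord{\succsim}\in\mathcal{R}_l$. An \textit{$x$-coalition} will mean a coalition containing $x$ but not $y$, and a \textit{$y$-coalition} one containing $y$ but not $x$. Only these contribute to $s_{\succsim}(x)-s_{\succsim}(y)$, and only when they lie above class $1$.

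By \eqref{eq:sym} and \eqref{eq:tie}, adding $E$ changes the comparison under neither rule. So it suffices to treat rankings with a copy of $X$ in every class. Deleting or moving an $x$- or $y$-coalition preserves this property. In particular, no class becomes empty, and IPP, MON, and DCONT apply to these operations. For such rankings we use strong induction on $s_{\succsim}(x)+s_{\succsim}(y)$.

\smallskip
\textit{Case 1: no $x$- or $y$-coalition lies above class $1$.} The two scores are equal. By IPP, we can delete all $x$- and $y$-coalitions, one copy at a time, without changing the comparison. What remains is symmetric, so $xI_{\succsim}y$ by \eqref{eq:sym}.

\smallskip
\textit{Case 2: the scores differ, say $s_{\succsim}(x)>s_{\succsim}(y)$.} Some $x$-coalition lies above class $1$. Move one copy of it down by one class, obtaining $\succsim'$. The score of $x$ falls by one and that of $y$ is unchanged, so the induction hypothesis gives $xR_{\succsim'}y$. By MON, $xP_{\succsim}y$.

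\smallskip
\textit{Case 3: the scores are equal and Case 1 does not apply.} Then both an $x$-coalition and a $y$-coalition lie above class $1$. Move one copy of the former down by one class, obtaining $\succsim'$. The induction hypothesis gives $yP_{\succsim'}x$, so DCONT excludes $xP_{\succsim}y$. Moving the $y$-coalition instead excludes $yP_{\succsim}x$. By completeness, $xI_{\succsim}y$.
\end{proof}

In the uniqueness argument, CU served only to obtain MON. Since $R^{B1}$ plainly satisfies MON, we also have the following.

\begin{corollary}
\label{cor:mon}
The Borda rule $R^{B1}$ is the only SRS satisfying ECON, DCONT, NT, IPP, and MON.
\end{corollary}

\subsection{Dependence among the axioms}

The proof of Theorem~\ref{thm:main} is complete, and this subsection strengthens its statement.

\begin{theorem}
\label{thm:four}
The Borda rule $R^{B1}$ is the only SRS satisfying ECON, DCONT, IPP, and CU. In particular, these four axioms imply NT.
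\end{theorem}

\begin{proof}
Let $R$ satisfy the four axioms. Lemma~\ref{lem:mon} and the uniqueness part of Theorem~\ref{thm:main} used NT only through \eqref{eq:sym}, so it is enough to prove \eqref{eq:sym}. Fix $l$ and distinct $x,y\in X$.

For an array $A$ of length $l$, let $f(A)$ be $1$, $0$, or $-1$ according as $xP_{E+A}y$, $xI_{E+A}y$, or $yP_{E+A}x$. CU gives $xI_Ey$. By \eqref{eq:tie}, therefore, $f(A)$ records the comparison at $A$ itself whenever $A$ is a ranking, and $f(A+B)$ records the comparison at $(E+A)+(E+B)$. ECON now shows that $f(A+B)=f(A)$ whenever $f(B)\in\{0,f(A)\}$, and likewise with $A$ and $B$ interchanged. Consequently,
\begin{equation}
\label{eq:opposite}
f(A+B)=0\quad\Longrightarrow\quad f(A)=-f(B).
\end{equation}

Let $S$ be any $x$-coalition, let $U$ be any coalition containing both or neither of $x$ and $y$, and put $T:=\tau(S)$ and $D_k:=(S)_k+(T)_k$. Every symmetric ranking is a sum of arrays of the forms $D_k$ and $(U)_k$, for various $S$, $U$, and $k$. So it suffices to show that $f$ vanishes on these arrays.

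\smallskip
\textit{Step 1: $f(D_k)=0$ for all $k\in[l]$.} For $k\in[l-1]$, let $F_k:=\sum_{j\neq k,k+1}(U)_j$. By CU,
\[
f\bigl(F_k+(S)_{k+1}+(T)_k\bigr)=1,\qquad
f\bigl(F_k+(S)_k+(T)_{k+1}\bigr)=-1 .
\]
Each of $F_k+D_k$ and $F_k+D_{k+1}$ can be reached from each of these two arrays by moving one coalition by one class. Hence DCONT gives $f(F_k+D_k)=f(F_k+D_{k+1})=0$, and \eqref{eq:opposite} gives
\[
f(D_k)=-f(F_k)=f(D_{k+1}).
\]
Since $f(D_1)=0$ by IPP, all the values $f(D_k)$ and $f(F_k)$ are zero.

\smallskip
\textit{Step 2: $f((U)_k)=0$ for all $k\in[l]$.} CU gives $f\bigl(\sum_{j\in[l]}(U)_j\bigr)=0$, which settles the case $l=1$. For $k\in[l-1]$, this sum equals $F_k+(U)_k+(U)_{k+1}$, and $f(F_k)=0$ by Step~1. Two applications of \eqref{eq:opposite} yield $f((U)_k)=-f((U)_{k+1})$. DCONT forbids opposite nonzero values here, so both are zero.
\end{proof}

Theorem~\ref{thm:four} corrects SMR's Proposition~6, which asserts that the five axioms are logically independent. The rule offered there as violating only NT, denoted $R^{B1:\vartriangleright}$, is built from a fixed linear order $\vartriangleright$ on $X$. When $l=2$ and $x\vartriangleright y$, it never places $y$ strictly above $x$. It therefore violates CU as well, at the ranking $(\{y\})_2+(\{x\})_1$.

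\section{Discussion}
\label{sec:discussion}

Two changes account for the shorter proof. The first concerns monotonicity. SMR pair $S$ with the coalition $\{y\}$, and they need their Lemma~1, and with it DCONT, to remove the pair afterwards. When $S$ is paired with its mirror image $\tau(S)$, the pair is removed by symmetry. Thus Lemma~\ref{lem:mon} needs no preparation and has one hypothesis fewer than their Proposition~5.

The second concerns the equal spacing of the Borda weights. SMR compare a step between two adjacent classes with a step between two others by building auxiliary rankings. Different constructions are needed according to whether the two pairs of classes coincide, overlap, or are disjoint. Case~3 above replaces all of them. It does not matter there which classes hold the two coalitions, because the induction hypothesis already determines the comparison after either one is lowered.

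Corollary~\ref{cor:mon} also shows that the exact count of swaps in CU is not needed to obtain equal spacing. In the presence of ECON, NT, and IPP, it is enough that a promotion by one class always breaks a tie (MON) and never reverses a strict comparison (DCONT).

\section{Conclusion}
\label{sec:conclusion}

SMR's characterization of the Borda rule follows from a monotonicity lemma and an induction on the sum of two scores, and it remains true without neutrality. Like the original proof, ours relies on the possibility of repeating coalitions. We have not addressed the model in which each coalition occurs at most once, where padding with $E$ is unavailable.

\begin{thebibliography}{99}

\bibitem[Bernardi et~al.(2019)]{Bernardi2019}
G.~Bernardi, R.~Lucchetti, and S.~Moretti.
Ranking objects from a preference relation over their subsets.
\textit{Social Choice and Welfare}, 52:589--606, 2019.

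\bibitem[Farkas and Nitzan(1979)]{Farkas1979}
D.~Farkas and S.~Nitzan.
The Borda rule and Pareto stability: A comment.
\textit{Econometrica}, 47:1305--1306, 1979.

\bibitem[Hansson and Sahlquist(1976)]{Hansson1976}
B.~Hansson and H.~Sahlquist.
A proof technique for social choice with variable electorate.
\textit{Journal of Economic Theory}, 13:193--200, 1976.

\bibitem[Haret et~al.(2018)]{Haret2018}
A.~Haret, H.~Khani, S.~Moretti, and M.~\"Ozt\"urk.
Ceteris paribus majority for social ranking.
In \textit{Proceedings of IJCAI}, 2018.

\bibitem[Khani et~al.(2019)]{Khani2019}
H.~Khani, S.~Moretti, and M.~\"Ozt\"urk.
An ordinal Banzhaf index for social ranking.
In \textit{Proceedings of IJCAI}, 2019.

\bibitem[May(1952)]{May1952}
K.~O. May.
A set of independent necessary and sufficient conditions for simple majority decision.
\textit{Econometrica}, 20:680--684, 1952.

\bibitem[Moretti(2015)]{Moretti2015}
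S.~Moretti.
An axiomatic approach to social ranking under coalitional power relations.
\textit{Homo Oeconomicus}, 32:183--208, 2015.

\bibitem[Moretti and \"Ozt\"urk(2017)]{MorettiOzturk2017}
S.~Moretti and M.~\"Ozt\"urk.
Some axiomatic and algorithmic perspectives on the social ranking problem.
In \textit{Algorithmic Decision Theory}. Springer, 2017.

\bibitem[Nitzan and Rubinstein(1981)]{Nitzan1981}
S.~Nitzan and A.~Rubinstein.
A further characterization of Borda ranking method.
\textit{Public Choice}, 36:153--158, 1981.

\bibitem[Suzuki(2026)]{Suzuki2026}
T.~Suzuki.
Aggregating rankings of coalitions to rank individuals.
arXiv:2611.19021, 2026.

\bibitem[Suzuki and Horita(2024)]{SuzukiHorita2024}
T.~Suzuki and M.~Horita.
Consistent social ranking solutions.
\textit{Social Choice and Welfare}, 62:549--569, 2024.

\bibitem[Suzuki et~al.(2026a)]{SAM2026}
T.~Suzuki, M.~Aleandri, and S.~Moretti.
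Consistencies in social ranking.
arXiv:2603.17578, 2026a.

\bibitem[Suzuki et~al.(2026b)]{SMR2026}
T.~Suzuki, S.~Moretti, and R.~Ruell\'e.
Consistency, unanimity, and the Borda rule in social ranking.
arXiv:2605.18228, May 2026b.

\bibitem[Young(1974)]{Young1974}
H.~P. Young.
An axiomatization of Borda's rule.
\textit{Journal of Economic Theory}, 9:43--52, 1974.

\end{thebibliography}

\end{document}
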